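# An Exponential Lower Bound for SQP Stepsize Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract:** The SQP direction is unchanged when equality constraints are multiplied by a nonsingular matrix, and so is the affine covariant Lipschitz constant $\omega$ of their Jacobian. We determine how the cost of line search SQP depends on $\omega$. We assume a Jacobian of full row rank, a feasible start, an objective with bounded Hessian and initial gap at most $D^2/2$, and bounded, uniformly positive definite Hessian approximations. On a problem in two variables with a convex quadratic objective, *every* sequence of stepsizes in $(0,1]$ needs $\exp(\Omega(\omega^2D^2))$ iterations to produce a direction shorter than $1/\omega$. A constant stepsize attains the order of this exponent. Exponential bounds persist with exact Hessians and safeguarded multipliers, and with second order corrections. If the stepsize is applied to the tangential component alone, the dependence becomes linear. An algorithm of this kind, which knows neither $\omega$ nor $D$, finds a direction of length at most $\epsilon\le D$ in $O((1+\omega D)D^2/\epsilon^2)$ iterations.

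**Keywords:** Nonlinear Programming, SQP, Stepsize Strategies, Affine Covariance, Iteration Complexity, Lower Bounds

## 1 Introduction

Our subject is the equality constrained problem

$$\text{minimize } f(x)\quad\text{subject to } c(x)=0, \tag{ECP}$$

where $f:\mathbb R^n\to\mathbb R$, and $c:\mathbb R^n\to\mathbb R^m$ has Jacobian $J$. A line search *Sequential Quadratic Programming* (SQP) method computes a direction $d_k$ from a quadratic subproblem and moves to $x_k+\alpha_kd_k$.

Much of the work on these methods concerns the choice of $\alpha_k$. Han [2] and Powell [3] used exact penalty functions. The watchdog technique [4] and the filter [5] relax the acceptance test. Tzallas-Regas and Rustem [1] switch between three merit functions, so that large penalty parameters do not force short steps. Their paper prompts the question studied here: how fast could the method be if the stepsizes were chosen in the best possible way?

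Complexity bounds for line search SQP, such as those in [6], involve a Lipschitz constant for $J$ and a lower bound on its singular values. These quantities depend on the scaling of the constraints, whereas the direction does not. The invariant measure of nonlinearity, due to Deuflhard and Heindl [7], is a constant $\omega$ such that

$$\|J(x)^+c''(x)[s,s']\|\le\omega\|s\|\|s'\|. \tag{1}$$

It governs local convergence and is the basis of affine covariant damping [8]. Global results are harder to obtain in these terms, because the natural norm of the residual changes from point to point and the iterates may cycle [9]. An affine covariant composite step method was developed in [10]. We know of no global complexity bound for SQP in which the constraints enter through $\omega$ alone.

We obtain such bounds for feasible starting points with $f(x_0)-\inf f\le D^2/2$. The Hessian of $f$ is bounded, and the Hessian approximations are bounded and uniformly positive definite. Implied constants depend only on these bounds.

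- **Every stepsize strategy can be exponentially slow.** For large $\omega D$ there is a problem on which all stepsizes in $(0,1]$ give $\|d_k\|\ge1/\omega$ for $\exp(\Omega(\omega^2D^2))$ iterations (Theorem 3.1 and Corollary 3.1). The stepsizes may be chosen with complete knowledge of the problem.
- **The exponent has the right order.** A suitable constant stepsize gives $\|d_k\|\le\epsilon$ within $O(e^{3\omega^2D^2}D^2/\epsilon^2)$ iterations (Theorem 3.2).
- **The same subproblems admit a polynomial method.** If the normal component of $d_k$ is taken in full and only the tangential component is shortened, $O((1+\omega D)D^2/\epsilon^2)$ iterations suffice for $\epsilon\le D$ (Theorem 5.1). Superlinearly convergent steps are eventually accepted in full (Theorem 6.1).

At the accuracy $\epsilon=1/(2\omega)$, the comparison is between $\exp(\Theta(\omega^2D^2))$ and $O(\omega^3D^3)$.

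The closest negative results are those of Powell [11], Wächter and Biegler [12], and Byrd, Marazzi and Nocedal [13]. They show that line search iterations can stall at infeasible points, because the Jacobian becomes singular or bounds block the step. In our example the start is feasible, the Jacobian has full rank everywhere, and convergence is possible. However, every convergent choice of stepsizes is exponentially slow. The norm of the Jacobian varies by an exponential factor along the feasible set, so there is no conflict with the usual complexity bounds.

The ingredients of our algorithm are known. Separate treatment of the normal and tangential components goes back to composite step trust region methods [14]; see also [10, 15]. The merit function is a variant of Fletcher's [16], close to the functions in [17]. The summable tolerance in the line search follows [18]. Our contribution on this side is the bound in terms of $\omega$.

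Section 2 fixes the framework and Section 3 analyzes stepsize strategies. Section 4 states the algorithm. Sections 5 and 6 treat its global and local convergence.

All norms are Euclidean. We write $J^+=J^T(JJ^T)^{-1}$, $\Pi=I-J^+J$ and $f_{\rm low}=\inf_{\mathbb R^n}f$. When a proof concerns one iteration, we drop the index $k$ and mark the new point with a bar.

## 2 Algorithmic Framework

The direction $d_k$ solves

$$\underset{d}{\text{minimize}}\ \ \langle\nabla f(x_k),d\rangle+\tfrac12\langle d,B_kd\rangle\quad\text{subject to}\quad c(x_k)+J(x_k)d=0. \tag{QPS}$$

A *stepsize strategy* is any way of choosing the numbers $\alpha_k$ in

$$x_{k+1}=x_k+\alpha_kd_k,\qquad 0<\alpha_k\le1. \tag{2}$$

Define the normal step and its length by

$$p(x)=-J(x)^+c(x),\qquad \nu(x)=\|p(x)\|.$$

Then $d_k=p_k+t_k$, where $p_k=p(x_k)$ is orthogonal to $t_k\in\ker J(x_k)$.

Fix $\beta\ge1$. A problem with its starting point belongs to the class $\mathcal C(\omega,D)$ if the following hold.

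**(A1)** $f$ is twice continuously differentiable and bounded below, and $\|\nabla^2f\|\le\beta$.

**(A2)** $c$ is twice continuously differentiable, $J$ has full row rank everywhere, and (1) holds for all $x,s,s'$.

**(A3)** $c(x_0)=0$ and $f(x_0)-f_{\rm low}\le D^2/2$.

On the symmetric matrices $B_k$ we make the usual assumption, as in [1].

**(B1)** $I\preceq B_k\preceq\beta I$.

The lower bound $I$ is a normalization, obtained by dividing $f$ and $B_k$ by a constant. Our main lower bound holds under a weaker assumption.

**(B2)** $B_k=A_k+\sum_i\lambda_k^i\nabla^2c^i(x_k)$ is positive definite on $\ker J(x_k)$. Here $\|J(x_k)^T\lambda_k\|\le\beta\|\nabla f(x_k)\|$, and either $I\preceq A_k\preceq\beta I$ or $A_k=\nabla^2f(x_k)$.

Taking $\lambda_k=0$ shows that B1 implies B2. Assumption B2 also admits the exact Hessian of the Lagrangian with least squares multipliers, replaced by any matrix satisfying B1 when it is not positive definite on $\ker J(x_k)$.

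A gradient step of length $1/\beta$ shows that A1 implies

$$\|\nabla f(x)\|^2\le2\beta\,(f(x)-f_{\rm low}). \tag{3}$$

The first lemma shows, among other things, that $\|d_k\|$ measures both infeasibility and nonstationarity.

**Lemma 2.1** *Under B1, the solution of* (QPS) *satisfies*

$$\nu\le\|d\|,\qquad \|\Pi\nabla f\|\le\beta\|d\|,\qquad \|d\|\le\|\nabla f\|+2\beta\nu, \tag{4}$$

$$\langle\nabla f,t\rangle\le-\tfrac12\|d\|^2+\tfrac12\beta\nu^2. \tag{5}$$

**Proof:** Orthogonality gives $\nu\le\|d\|$. The optimality condition $\Pi(\nabla f+Bd)=0$ gives the second inequality. It also gives

$$\|t\|^2\le\langle t,Bt\rangle=-\langle t,\nabla f+Bp\rangle,$$

so $\|t\|\le\|\nabla f\|+\beta\nu$, and the third inequality follows. Finally,

$$\langle\nabla f,t\rangle=-\langle d,Bd\rangle+\langle p,Bd\rangle\le-\tfrac12\langle d,Bd\rangle+\tfrac12\langle p,Bp\rangle.\qquad\square$$

**Lemma 2.2** *Under A2, for all $x$ and $s$,*

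$$\nu(x+s)\le e^{\omega\|s\|}\Big(\|J(x)^+(c(x)+J(x)s)\|+\tfrac12\omega\|s\|^2\Big). \tag{6}$$

**Proof:** Fix $z\in\mathbb R^m$ and put $q(\theta)=J(x+\theta s)^+z$. Differentiation of $\|q\|^2=\langle z,(JJ^T)^{-1}z\rangle$ gives

$$\frac{d}{d\theta}\|q\|^2=-2\langle q,J^+c''[s,q]\rangle\le2\omega\|s\|\|q\|^2 .$$

Hence $\|J(x+s)^+z\|\le e^{\omega\|s\|}\|J(x+\theta s)^+z\|$ for $0\le\theta\le1$. Now write

$$c(x+s)=\big(c(x)+J(x)s\big)+\int_0^1(1-\theta)\,c''(x+\theta s)[s,s]\,d\theta .$$

Apply the last inequality to the first term and to the integrand, and use (1). $\square$

## 3 Stepsize Strategies

The mechanism of the lower bound is simple. To first order, a step multiplies $c$ by $1-\alpha$. If $\|\nabla c\|$ decays faster than this along the step, the distance to the feasible set grows. Both rates are proportional to $\alpha$, so reducing the stepsize does not change the balance.

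### 3.1 The Test Problem

Put $\rho=10^{-4}/\beta$. Fix an odd $C^\infty$ function $\psi$ with

$$0\le\psi'\le1,\qquad \psi(y)=y\ \text{ for }|y|\le\rho,\qquad \psi'(y)=0\ \text{ for }|y|\ge2\rho .$$

The problem has parameters $\ell$ and $G$, with $20\beta\le G\le\ell$. For $x=(u,v)\in\mathbb R^2$ let

$$\gamma(u)=\sqrt{1+u^2/\ell^2}-1,\qquad y=v+\gamma(u),$$

$$f(x)=\frac{G}{2\ell}(u-2\ell)^2+\frac12(v-5\beta)^2,\qquad c(x)=e^{-u}\psi(y). \tag{7}$$

The feasible set $\{y=0\}$ is a branch of a hyperbola. When $G=\ell$, the problem is to find its nearest point to $(2\ell,5\beta)$.

We shall use $|\gamma'|\le1/\ell$ and $0<\gamma''\le1/\ell^2$. The function $\gamma$ increases on $[0,\infty)$. On $[0,\ell]$ we have $0\le\gamma\le1/2$ and $\gamma''\ge2^{-3/2}/\ell^2$.

For a vector $d$ at the point $x$, let $\xi$ be its first component and let $\delta=\langle\nabla y,d\rangle$. Then

$$g:=e^u\nabla c=(\psi'\gamma'-\psi,\ \psi'),\qquad \langle g,d\rangle=\psi'\delta-\psi\xi, \tag{8}$$

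$$e^uc''[d_1,d_2]=(\psi+\psi'\gamma'')\xi_1\xi_2-\psi'(\xi_1\delta_2+\delta_1\xi_2)+\psi''\delta_1\delta_2 . \tag{9}$$

**Lemma 3.1** *Problem* (7) *satisfies A1, and it satisfies A2 with a constant $\omega_0\ge1$ depending only on $\beta$. It has exactly one KKT point $x_*$. This point is a nondegenerate global minimizer, and $u_*>3\ell/2$.*

**Proof:** A1 is clear. From (8),

$$\|g\|\ge\psi',\qquad 3\|g\|\ge|\psi|+\psi'\ge\rho . \tag{10}$$

By (9), $e^u\|\nabla^2c\|$ is bounded in terms of $\psi$ alone. This proves A2.

On the feasible curve the objective is

$$F(u)=\frac G{2\ell}(u-2\ell)^2+\frac12(5\beta+\gamma(u))^2 .$$

We have $F''\ge G/\ell>0$ and $F'(3\ell/2)\le-G/2+6\beta/\ell<0$, which proves the remaining claims. $\square$

### 3.2 One Iteration

Define a strip and a trap by

$$\mathcal S=\{0\le u<\ell,\ 0\le y<2\rho\},\qquad \mathcal T=\{u\ge0,\ y\ge2\rho\}.$$

Since $u_*>3\ell/2$ and $\|\nabla y\|\le2$, all points of $\mathcal S\cup\mathcal T$ are at distance at least $\rho$ from $x_*$.

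**Lemma 3.2** *There is a constant $C_1$, depending only on $\beta$, with the following property. If $x\in\mathcal S$ and B2 holds, the solution of* (QPS) *satisfies $\xi\ge1$ and*

$$\delta\ge\frac{y\xi}2\quad\text{if }y\le\rho,\qquad\qquad \delta\ge\frac{\xi}{C_1\sqrt\ell}\quad\text{if }y>\rho .$$

**Proof:** Put $a=(1,-\gamma')$, $e_2=(0,1)$ and $w=\psi'a+\psi e_2$. Their pairs $(\xi,\delta)$ are $(1,0)$, $(0,1)$ and $(\psi',\psi)$. By (8), $a$ satisfies the linearized constraint and $w$ spans $\ker J$. Hence

$$d=a+\theta w,\qquad \xi=1+\theta\psi',\qquad\delta=\theta\psi,\qquad\theta=U/V,$$

where $U=-\langle\nabla f+Ba,w\rangle$ and $V=\langle w,Bw\rangle>0$. With $z=\lambda e^{-u}$, formula (9) gives

$$U=\psi'\big(-\langle\nabla f,a\rangle-\langle a,Aa\rangle-z\psi'\gamma''\big)+\psi\big(5\beta-v-\langle e_2,Aa\rangle\big),$$

$$V=\langle w,Aw\rangle+z\big(\psi'^3\gamma''-\psi\psi'^2+\psi^2\psi''\big).$$

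In $\mathcal S$ we have $|v|\le1$, so $\|\nabla f\|\le3G$ and $-\langle\nabla f,a\rangle\ge G-1$. Assumption B2 gives $|z|\|g\|\le3\beta G$. By (10),

$$|z|\psi'\le3\beta G,\qquad |z|\psi\le9\beta G,\qquad |z|\psi'\gamma''\le1 .$$

Also $\|A\|\le\beta$, $\|a\|^2\le2$ and $\|w\|\le2$. Therefore

$$U\ge\tfrac12G\psi'+\psi,\qquad V\le5\beta+|z|\psi\big(\psi'^2+\psi|\psi''|\big). \tag{11}$$

In particular $\theta>0$ and $\xi\ge1$.

If $y\le\rho$, then $\psi=y$, $\psi'=1$ and $\psi''=0$. Thus $V\le5\beta+3\beta\rho G\le G/2\le U$. Hence $\theta\ge1$, and $\delta/\xi=\theta y/(1+\theta)\ge y/2$.

Let $y>\rho$. Since $\psi'$ is nonnegative on $\mathbb R$, Taylor's theorem gives $\psi''^2\le2\psi'\sup|\psi'''|$. So, with $C$ depending only on $\beta$,

$$V\le C\big(1+G\sqrt{\psi'}\big)\le2C\sqrt G\,(1+G\psi'),\qquad U\ge\rho\,(1+G\psi').$$

Thus $\theta\ge\rho/(2C\sqrt\ell)$. The claim follows from $\delta/\xi\ge\rho\theta/(1+\theta)$. $\square$

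**Lemma 3.3** *Assume B2. Let $\bar x=x+\alpha d$ with $0<\alpha\le1$, and put $\Delta=\bar u-u$.*

*(a) If $x\in\mathcal T$, then $\xi\ge1$ and $\bar x\in\mathcal T$.*

*(b) If $x,\bar x\in\mathcal S$, then $\Delta>0$ and*

$$\bar y\ge\Big(1+\frac\Delta2\Big)y+\frac{\Delta^2}{6\ell^2}\quad\text{if }y\le\rho,\qquad\qquad \bar y\ge y+\frac{\Delta}{C_1\sqrt\ell}\quad\text{if }y>\rho .$$

*(c) If $x\in\mathcal S$ and $\bar x\notin\mathcal S\cup\mathcal T$, then $u\ge0.95\,\ell$.*

**Proof:** In $\mathcal T$ we have $\psi'=\psi''=0$. The linearized constraint is $\xi=1$, and the second component of $d$ is $(5\beta-v-A_{21})/A_{22}$. In both cases of B2 we have $A_{22}\ge1$. Hence $\bar v$ is a convex combination of $v$ and $5\beta-A_{21}\ge4\beta$. Since $\gamma(\bar u)\ge\gamma(u)\ge0$, we obtain $\bar y\ge\min\{y,4\beta\}$. This proves (a).

For $x\in\mathcal S$ we use the identity

$$\bar y=y+\alpha\delta+\int_u^{\bar u}(\bar u-s)\gamma''(s)\,ds,\qquad\Delta=\alpha\xi>0. \tag{12}$$

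The integral is at least $2^{-5/2}\min\{\Delta,\ell-u\}^2/\ell^2$, and $2^{-5/2}>1/6$. Lemma 3.2 now gives (b).

In case (c), (12) gives $\bar y\ge0$, so we must have $\bar u\ge\ell$ and $\bar y<2\rho$. Then $(\ell-u)^2<12\rho\ell^2$, which implies $u\ge0.95\,\ell$. $\square$

### 3.3 The Lower Bound

**Theorem 3.1** *There is $\ell_0$, depending only on $\beta$, such that the following holds for $\ell\ge\ell_0$. Apply* (2) *to problem* (7) *from $x_0=(0,y_0)$ with $y_0\ge0$, using any stepsizes in $(0,1]$ and any matrices satisfying B2. Then*

$$\|d_k\|\ge1\qquad\text{and}\qquad\|x_k-x_*\|\ge\rho \tag{13}$$

*for all $k\le e^{\ell/12}/\ell$. If $y_0\ge e^{-\ell/6}$, then* (13) *holds for every $k$.*

**Proof:** Both inequalities hold while $x_k\in\mathcal S\cup\mathcal T$. Suppose that $x_{N+1}$ is the first iterate outside this set. It suffices to show that $N\ge e^{\ell/12}/\ell$ and $y_0<e^{-\ell/6}$.

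By Lemma 3.3, the points $x_0,\dots,x_N$ lie in $\mathcal S$, and $y_0\le\dots\le y_N<2\rho$. The increments $\Delta_k=u_{k+1}-u_k$ satisfy

$$\sum_{k<N}\Delta_k\ge0.95\,\ell .$$

We divide these $N$ steps into three groups.

*Steps with $y_k>\rho$.* By Lemma 3.3(b), their increments sum to at most $C_1\rho\sqrt\ell$. This is at most $\ell/5$ for large $\ell$.

*Long steps, with $y_k\le\rho$ and $\Delta_k>1$.* Each of them multiplies $y$ by at least $3/2$. If a long step $k$ is followed by $j$ further long steps, then

$$2\rho>y_N\ge(3/2)^j\,\frac{\Delta_k^2}{6\ell^2}.$$

The long increments therefore sum to at most

$$\ell\sqrt{12\rho}\,\sum_{j\ge0}(2/3)^{j/2}<\ell/5 .$$

*Short steps, with $y_k\le\rho$ and $\Delta_k\le1$.* By the two preceding estimates, their increments sum to at least $\ell/2$. Each of them multiplies $y$ by at least $1+\Delta_k/2\ge e^{\Delta_k/3}$. Hence $y_0e^{\ell/6}\le y_N<1$, which is the required bound on $y_0$.

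The short steps with $\Delta_k<1/N$ contribute at most $1$ to the sum. So there is a first short step $j$ with $\Delta_j\ge1/N$, and the later short steps contribute at least $\ell/2-2$. Since $y_{j+1}\ge1/(6\ell^2N^2)$, we obtain

$$2\rho>y_N\ge\frac{e^{(\ell/2-2)/3}}{6\ell^2N^2}.$$

As $12\rho e^{2/3}<1$, this gives $N\ge e^{\ell/12}/\ell$. $\square$

The theorem also covers watchdog strategies, which may return to an earlier iterate. Each point they generate is joined to $x_0$ by a chain of steps (2) that is no longer than the iteration count. The last assertion of the theorem says that an exponentially small perturbation of the feasible start rules out convergence to $x_*$ for all stepsizes.

**Corollary 3.1** *There is a constant $C_2$, depending only on $\beta$, with the following property. If $\omega D\ge C_2$, then $\mathcal C(\omega,D)$ contains a problem with $n=2$, $m=1$ and a strictly convex quadratic objective on which every iteration* (2) *under B2 satisfies*

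$$\|d_k\|\ge1/\omega\qquad\text{for all }k\le\exp(\omega^2D^2/C_2).$$

**Proof:** Take $G=20\beta$, $x_0=0$ and $\ell=\omega^2D^2/(100\beta\omega_0^2)$. Then

$$f(x_0)-f_{\rm low}=40\beta\ell+\tfrac{25}2\beta^2\le50\beta\ell .$$

Put $r=\omega_0/\omega$, and replace $f(x)$ and $c(x)$ by $r^2f(x/r)$ and $c(x/r)$. This preserves A1 and B2, and multiplies iterates and directions by $r\ge1/\omega$. The new problem satisfies A2 with constant $\omega$, and its initial gap is at most $50\beta\ell r^2=D^2/2$. Now apply Theorem 3.1. $\square$

For $G=\ell$ the initial gap is at most $9\ell^2/2$. The same rescaling, with $\ell=\omega D/(3\omega_0)$, then gives the bound $\exp(\Omega(\omega D))$ for a nearest point problem.

### 3.4 Corrections and Inequalities

A second order correction [19] adds a multiple of $\tilde d_k=-J(x_k)^+c(x_k+d_k)$ to the step. It does not remove the obstruction.

**Proposition 3.1** *Let $G=\ell$ and assume B1. With a larger $\ell_0$, Theorem 3.1 remains true for the iteration*

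$$x_{k+1}=x_k+\alpha_kd_k+\eta_k\tilde d_k,\qquad0<\alpha_k\le1,\quad0\le\eta_k\le\alpha_k^2 .$$

**Proof:** We verify Lemma 3.3 with $8C_1$ in place of $C_1$. For $x\in\mathcal S\cup\mathcal T$ we have $y(x+d)\ge0$. Hence

$$\tilde d=-q\,g/\|g\|^2,\qquad 0\le q\le2\rho e^{-\xi}.$$

Let $(\tilde\xi,\tilde\delta)$ be the pair associated with $\tilde d$. In $\mathcal T$ the correction does not decrease $u$ and does not change $v$, so (a) holds.

In $\mathcal S$, identity (12) holds with $\alpha\delta+\eta\tilde\delta$ in place of $\alpha\delta$ and with $\Delta=\alpha\xi+\eta\tilde\xi$. Under B1 we have $V\le4\beta$, so (11) gives $\theta\ge\ell\psi'/(8\beta)$.

Let $y\le\rho$. Then $\xi\ge\ell/(8\beta)$, $|\tilde\xi|\le e^{-\xi}$ and $|\tilde\delta|\le2e^{-\xi}$. For large $\ell$ it follows that

$$\Delta\ge\alpha,\qquad \alpha\delta=\alpha y(\xi-1)\ge\frac{y\Delta}2,\qquad \eta|\tilde\delta|\le\min\Big\{\rho,\frac{\Delta^2}{200\ell^2}\Big\}.$$

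Since $2^{-5/2}-1/200>1/6$, the inequality in (b) holds whenever $\bar u<\ell$. In case (c) we therefore have $\bar u\ge\ell$ and $\bar y<2\rho$. This gives $(\ell-u)^2<18\rho\ell^2$, so $u\ge0.95\,\ell$.

Let $y>\rho$. Then $\delta\ge\rho\ell\psi'/(8\beta)$. From (8) and (10),

$$\tilde\delta\ge-36\psi'/\rho,\qquad -18/(\rho\ell)\le\tilde\xi\le3 .$$

For large $\ell$ we obtain $\alpha\delta+\eta\tilde\delta\ge\alpha\delta/2$ and $0<\Delta\le4\alpha\xi$. Parts (b) and (c) follow as before. $\square$

The obstruction also occurs for inequality constraints, which are the setting of [1]. With the constraint $c\le0$ and $G=\ell$, problem (7) is the projection of a point onto a closed convex set. Its solution is still $x_*$.

**Proposition 3.2** *Let $G=\ell$ and $B_k=I$. Theorem 3.1 remains true when the constraints in* (ECP) *and* (QPS) *are replaced by $c\le0$ and $c+Jd\le0$.*

**Proof:** In $\mathcal T$ the linearized constraint is $\xi\ge1$, and the second component of $d$ is $5\beta-v$. So Lemma 3.3(a) holds.

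In $\mathcal S$ the direction is unchanged if the linearized constraint is active. Otherwise $d=-\nabla f$, so $\ell\le\xi\le2\ell$ and $\delta\ge4$. For such a step, (12) gives Lemma 3.3(c) and $\bar y\ge y+2\Delta/\ell$. These steps form a fourth group in the proof of Theorem 3.1, with increments summing to at most $\rho\ell$. The short increments still sum to at least $\ell/2$, and the rest of that proof is unchanged. $\square$

### 3.5 A Matching Upper Bound

The next theorem shows that the exponent in Corollary 3.1 has the correct order.

**Theorem 3.2** *Let the problem belong to $\mathcal C(\omega,D)$ and assume B1. With the constant stepsize $\alpha=e^{-3\omega^2D^2}/(96\beta)$, at most*

$$384\,\beta\,e^{3\omega^2D^2}D^2/\epsilon^2$$

*iterations have $\|d_k\|>\epsilon$.*

**Proof:** Put $r_j=\|d_j\|$, $\nu_j=\nu(x_j)$ and $E_k=\sum_{j<k}\alpha r_j^2$. It suffices to prove that

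$$f(x_k)-f_{\rm low}+E_k/4\le D^2 \tag{14}$$

for all $k$. This holds for $k=0$. Assume that it holds up to index $k$.

By (6) and the inequality $\omega r_j\le(1+\omega^2r_j^2)/2$,

$$\nu_{j+1}\le e^{\alpha\omega^2r_j^2/2}\big(e^{-\alpha/2}\nu_j+\omega\alpha^2r_j^2\big).$$

Since $\nu_0=0$ and $E_k\le4D^2$, we obtain for $i\le k$

$$\nu_i\le\omega\alpha\,e^{2\omega^2D^2}\sum_{j<i}e^{-\alpha(i-1-j)/2}\,\alpha r_j^2 .$$

Now $\alpha/(1-e^{-\alpha/2})\le3$. Hence both $\max_{i\le k}\nu_i$ and $\sum_{i\le k}\alpha\nu_i$ are at most

$$12\,\omega\alpha\,e^{2\omega^2D^2}D^2\le D/(8\beta).$$

By (3) and (14), $\|\nabla f(x_i)\|\le2\beta D$ for $i\le k$. Using A1 and (5),

$$f(x_{i+1})-f(x_i)\le\alpha\Big(2\beta D\nu_i+\tfrac12\beta\nu_i^2-\tfrac12(1-\alpha\beta)r_i^2\Big)\le\alpha\Big(3\beta D\nu_i-\tfrac14r_i^2\Big).$$

Summation over $i\le k$ gives $f(x_{k+1})-f(x_0)+E_{k+1}/4\le3D^2/8$. With A3, this proves (14) at index $k+1$. $\square$

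## 4 Algorithm Formulation

In (2), one number shortens both the move towards the feasible set and the move along it. We now search on the segment from $x_k+p_k$ to $x_k+d_k$, all of whose points satisfy the linearized constraints. The merit function is

$$\Phi(x;\sigma)=f(x+p(x))+\sigma\,\nu(x)^2 .$$

As in [1], a trial point $\bar x$ has to pass two tests at once. Ours are

$$\sigma\,\nu(\bar x)\le R, \tag{15a}$$

$$\Phi(\bar x;\sigma)\le\Phi(x_k;\sigma)-\frac1{4\sigma}\Big(\|d_k\|^2-\frac{\|d_0\|^2}{(k+1)^2}\Big), \tag{15b}$$

where $R=\max_{j\le k}\|d_j\|$. The first test keeps the iterates near the feasible set, and the second enforces progress.

**Algorithm 1** SQP with a tangential line search

1. Given a feasible $x_0$, set $\sigma:=2$.
2. Set $k:=0$ and $R:=0$.
3. Solve (QPS) at $x_k$, and stop if $d_k=0$. Write $d_k=p_k+t_k$ and set $R:=\max\{R,\|d_k\|\}$.
4. Find the largest $\tau\in\{1,1/2,1/4,\dots,1/\sigma\}$ for which $\bar x=x_k+p_k+\tau t_k$ satisfies (15a) and (15b).
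5. If there is one, set $x_{k+1}:=\bar x$ and $k:=k+1$, and go to Step 3. Otherwise set $\sigma:=2\sigma$ and restart from $x_0$ at Step 2.

We call the iterations with one value of $\sigma$ a *run*. The algorithm does not use $\omega$, $D$ or $\beta$. Its iterates are unchanged if $c$ is multiplied by a constant nonsingular matrix.

## 5 Global Convergence

In this section the problem belongs to $\mathcal C(\omega,D)$ and B1 holds. We put

$$\Gamma=\sqrt{2\beta}\,D,\qquad\sigma_*=8\beta+9\omega\Gamma .$$

The first lemma holds for every run, even if $\sigma$ is too small.

**Lemma 5.1** *Every iterate of a run satisfies*

$$\Phi(x_k;\sigma)-f_{\rm low}+\frac1{4\sigma}\sum_{j<k}\|d_j\|^2\le\frac{D^2}2\Big(1+\frac\beta\sigma\Big). \tag{16}$$

*In particular, $\sum_{j<k}\|d_j\|^2\le3\beta\sigma D^2$.*

**Proof:** Since $x_0$ is feasible, $\Phi(x_0;\sigma)=f(x_0)$. By (3) and (4), $\|d_0\|^2\le\beta D^2$. Summing (15b) and using $\sum_{j\ge0}(j+1)^{-2}\le2$ gives (16). The last claim follows from $\Phi\ge f_{\rm low}$ and $2(\sigma+\beta)\le3\beta\sigma$. $\square$

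**Lemma 5.2** *If $\sigma\ge\sigma_*$, then $\tau=1/\sigma$ passes both tests at every iteration of the run.*

**Proof:** By (16) and (3), $\|\nabla f(x+p)\|\le\Gamma$. So A1 and (4) give $\|d\|\le\Gamma+3\beta\nu$. At the start $\nu=0$, and afterwards $\sigma\nu$ is at most the previous value of $R$. Since $\sigma\ge8\beta$, induction gives

$$\sigma\nu\le R\le2\Gamma .$$

Let $s=p+t/\sigma$ and $\bar x=x+s$. Then

$$\|s\|^2=\nu^2+\|t\|^2/\sigma^2\le2R^2/\sigma^2,\qquad \omega\|s\|\le3\omega\Gamma/\sigma\le1/3 .$$

As $c+Js=0$, Lemma 2.2 gives $\bar\nu\le\omega\|s\|^2\le\|s\|/3$. Hence $\sigma\bar\nu\le2\omega R^2/\sigma\le R$, which is (15a).

For the second test, note that $\bar x+\bar p=(x+p)+t/\sigma+\bar p$. By A1,

$$f(\bar x+\bar p)-f(x+p)\le\frac{\langle\nabla f(x),t\rangle}\sigma+\frac{\beta\nu\|t\|}\sigma+\Gamma\bar\nu+\frac\beta2\Big\|\frac t\sigma+\bar p\Big\|^2 .$$

The last three terms are at most $\beta\|s\|^2$, $\omega\Gamma\|s\|^2$ and $\beta\|s\|^2$, respectively. Moreover,

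$$\sigma\bar\nu^2\le(9\omega^2\Gamma^2/\sigma)\|s\|^2\le\omega\Gamma\|s\|^2 .$$

Since $2\beta+2\omega\Gamma\le\sigma/4$, inequality (5) yields

$$\Phi(\bar x;\sigma)-\Phi(x;\sigma)\le\frac{\beta\nu^2-\|d\|^2}{2\sigma}+\frac\sigma4\Big(\nu^2+\frac{\|d\|^2}{\sigma^2}\Big)-\sigma\nu^2\le-\frac{\|d\|^2}{4\sigma}.$$

This implies (15b). $\square$

**Theorem 5.1** *Let the problem belong to $\mathcal C(\omega,D)$ and assume B1. Then Algorithm 1 restarts at most $\log_2\sigma_*$ times and examines at most $2+\log_2\sigma_*$ trial points per iteration. Over all runs, at most*

$$12\,\beta\,\big(8\beta+9\sqrt{2\beta}\,\omega D\big)\,\frac{D^2}{\epsilon^2}+\log_2\sigma_*$$

*iterations have $\|d_k\|>\epsilon$. Either the algorithm stops at a KKT point, or $d_k\to0$ and every accumulation point is a KKT point.*

**Proof:** By Lemma 5.2, $\sigma<2\sigma_*$ throughout. This bounds the numbers of restarts and trial points. It also shows that the values taken by $\sigma$ sum to less than $4\sigma_*$.

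By Lemma 5.1, a run has at most $3\beta\sigma D^2/\epsilon^2$ accepted steps with $\|d_k\|>\epsilon$. Each restart costs one further iteration. Summation over the runs gives the stated bound.

The final assertion follows from this bound, the first two inequalities in (4), and the continuity of $\nu$ and $\Pi\nabla f$. $\square$

## 6 Local Convergence

It remains to show that the two tests do not obstruct fast local convergence. We make the customary assumption that the full steps are superlinearly convergent; see [20] for the corresponding condition on $B_k$.

**Theorem 6.1** *Under the assumptions of Theorem 5.1, suppose that the last run is infinite, that $x_k\to x_*$, and that*

$$\|x_k+d_k-x_*\|=o(\|x_k-x_*\|).$$

*Then $\tau=1$ is accepted for all large $k$, and the convergence is Q-superlinear.*

**Proof:** Put $e_k=x_k-x_*$. Since $c(x_*)=0$, we have $e_k+p_k=\Pi(x_k)e_k+O(\|e_k\|^2)$. Also

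$$e_{k+1}=(1-\tau)(e_k+p_k)+\tau(e_k+d_k),\qquad\tau\ge1/\sigma .$$

Hence $\|e_{k+1}\|\le(1-1/\sigma+o(1))\|e_k\|$, and $e_k$ tends to zero geometrically.

The functions $\nu$ and $\Phi$ are locally Lipschitz, and $\|d_k\|=O(\|e_k\|)$. Therefore $\nu(x_k+d_k)$, $\|d_k\|^2$ and $\Phi(x_k+d_k;\sigma)-\Phi(x_k;\sigma)$ are all $o(k^{-2})$. Since $R\ge\|d_0\|>0$, both tests hold with $\tau=1$ for large $k$. $\square$

## 7 Conclusions

On the class $\mathcal C(\omega,D)$, under B1 and for large $\omega D$, the best stepsize strategy needs $\exp(\Theta(\omega^2D^2))$ iterations in the worst case to reach $\|d_k\|\le1/(2\omega)$. No merit function, penalty update or switching rule can improve on this, because the lower bound holds for all stepsizes in $(0,1]$. The dependence on $\omega$ becomes linear, at fixed $D$ and $\epsilon$, once the search is confined to the tangential component.

The lower bound does not cover restoration phases, or matrices allowed to grow beyond B2. Some restriction on the matrices is necessary, since the SQP direction for $B_k=\sigma I$ is the direction for $B_k=I$ with its tangential component divided by $\sigma$. The upper bounds are proved for equality constraints and feasible starting points. Their extension to inequality constraints remains open.
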